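# Empirical Zero-Sum Differential Games under Sobolev Bounds: Logarithmic Rates and a Threshold at the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the lower and upper values of a zero-sum differential game with a random initial state can be recovered from $N$ independent samples. All samples are driven by the same controls, as in the empirical game of Moon and Başar. The state lies in $\mathbb R^n$, $n\ge2$. The dynamics and costs are bounded and do not depend on the law of the state, the divergence is bounded, and the costs are Lipschitz. The initial density and the second moments are bounded. Suppose that the spatial gradient of the dynamics is bounded in $L^p$ by $\Lambda\ge1$. For $1<p<\infty$, we show that the best worst-case error of any estimator has order $\min\{1,(\Lambda/\log N)^p\}$. The empirical game attains this order when $p>n$, while for $p\le n$ its worst-case error does not tend to zero. We construct one game with continuous, divergence-free $W^{1,n}$ dynamics whose value is positive and whose empirical value is almost surely zero for every $N$. For $p=\infty$ and finite control sets the rate is $N^{-1/2}$, with a constant that must be exponential in $\Lambda$. All lower bounds use time-dependent dynamics, one on–off control and a passive opponent.

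## 1. Introduction

This paper concerns two-player zero-sum differential games (ZSDGs) in which the initial state is random and the controls do not depend on its realization. Our objectives are to find the optimal rate at which the value can be learned from samples of the initial state, and to decide when the game played on the samples approximates the true game.

Games of this kind were studied by Cardaliaguet and Quincampoix [2], and a McKean–Vlasov version with random controls by Cosso and Pham [3]. Moon and Başar [1] included a random target and law-dependent coefficients. For Lipschitz data they treated continuity of the value functions on the Wasserstein space, dynamic programming, and the Hamilton–Jacobi–Isaacs equations. In [1, Example 2.2] they interpret their game, for coefficients independent of the law, as the large-sample limit of worst-case empirical optimization.

That interpretation rests on the law of large numbers for each fixed pair of controls. In the empirical game, however, the players choose their controls after seeing the sample. For Lipschitz dynamics the values still converge, by the Gronwall argument behind [1, Lemma 3.2]. Rates polynomial in $N$ are known for various one-player problems with Lipschitz dynamics [4, 5, 6, 7].

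It is natural to ask whether the Lipschitz constant is needed. Each pair of controls produces one vector field that moves the whole initial law. If this law has a density, the DiPerna–Lions theory [8] defines the objective for Sobolev fields with bounded divergence. The law of large numbers then still holds for every fixed pair of controls, at rate $N^{-1/2}$. We determine what happens to the values. Under the assumptions of Section 2, the worst-case errors have the following orders in $N$.

| Gradient bounded in $L^p$ | Empirical game | Best estimator |
|---|---|---|
| $1<p\le n$ | $1$ | $(\log N)^{-p}$ |
| $n<p<\infty$ | $(\log N)^{-p}$ | $(\log N)^{-p}$ |
| $p=\infty$, finite control sets | $N^{-1/2}$ | $N^{-1/2}$ |

The first main result is the lower bound for all estimators. It holds for smooth divergence-free dynamics with two control values. It also shows that, under the hypotheses of [1], the number of samples needed can be exponential in the Lipschitz constant.

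The second main result is that the empirical game has the errors in the first two rows even when the initial law is uniform on a cube. In these examples the control has no effect on the true objective, so the error comes entirely from fitting the sample.

The third main result is that these effects occur for fixed games. In particular, one continuous $W^{1,n}$ game has a positive value, although almost surely all of its empirical values vanish.

The closest earlier work concerns a single vector field. Logarithmic stability of Sobolev flows is due to Crippa and De Lellis [9]. Caravenna and Crippa [10] gave a one-sided version for $p>n$, which was applied to particle approximations in [11]. Our upper bounds for $p<\infty$ are applications of these estimates. Logarithmic stability is known to be sharp [12, 13, 14], but this gives no lower bound for random sampling, since a single field always has sampling error $O(N^{-1/2})$. For $p<n$, trajectories can be nonunique on a set of positive measure [15, 16]. We are not aware of earlier lower bounds for estimating values under Sobolev bounds.

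Our constructions use the control to give each sample its own tiny displacement, which the dynamics then amplifies. Individual corrections also underlie stochastic cooling of particle beams [17]. One amplifier consists of random alternating shears [18], analyzed through a negative moment of the two-point distance as in [19]. The other adapts Kumar's nested moving blobs [16], with a logarithmic cutoff to reach $p=n$. The testing argument with random signs is standard; see [20].

Section 2 formulates the problem. Sections 3 and 4 state the upper and lower bounds, Section 5 gives the two fixed games, and Section 6 lists open questions. The proofs are in four appendices.

## 2. Problem Statement

### 2.1. Notation

Fix $n\ge2$, and let $Q=(-\frac12,\frac12)^n$. We write $e_1,\dots,e_n$ for the standard basis and $|E|$ for the Lebesgue measure of a set $E$. Matrices carry the operator norm, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^n)$. Gradients and divergences are taken in $x$. The constants $c,C>0$ depend only on $n$ and $p$ and may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

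Throughout, $\Lambda\ge1$, and $N\ge2$ unless stated otherwise. For $p<\infty$, put
$$
\varepsilon_p(N)=\min\{1,(\Lambda/\log N)^p\}.
$$

### 2.2. Problem Formulation

The controls are measurable maps $u:[0,1]\to U$ and $v:[0,1]\to V$, where $U$ and $V$ are compact subsets of Euclidean spaces. Let $X_t=X_t^{u,v}$ be the flow of
$$
\dot x(t)=f(t,x(t),u(t),v(t)).
$$
The cost of an initial state $x$ and a target $z\in\mathbb R^n$ is
$$
G^{u,v}(x,z)=\int_0^1 l(t,X_t(x),u(t),v(t))\,dt+m(X_1(x),z).
$$
For a probability measure $\nu$ on $\mathbb R^{2n}$, set $J(\nu;u,v)=\int G^{u,v}\,d\nu$. The lower and upper values are
$$
L(\nu)=\inf_\alpha\sup_v J(\nu;\alpha(v),v),\qquad
M(\nu)=\sup_\beta\inf_u J(\nu;u,\beta(u)),
$$
where $\alpha$ and $\beta$ range over nonanticipative strategies, as in [1]. Both $|L(\mu)-L(\nu)|$ and $|M(\mu)-M(\nu)|$ are at most
$$
d(\mu,\nu):=\sup_{u,v}|J(\mu;u,v)-J(\nu;u,v)|.
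$$

For $1\le p\le\infty$ and $2\le q\le\infty$, let $\mathcal G(p,\Lambda,q)$ be the class of games with the following properties.

- **(A.1)** $f$ is continuous, $|f|\le1$, and $f$ is Lipschitz in $x$, uniformly in $(t,u,v)$. No bound is imposed on the Lipschitz constant.
- **(A.2)** $l$ and $m$ are continuous and bounded by $1$ in absolute value. Moreover, $l$ is $1$-Lipschitz in $x$ and $m$ is $1$-Lipschitz in $(x,z)$.
- **(A.3)** For all $(t,u,v)$, we have $\|\operatorname{div}f(t,\cdot,u,v)\|_\infty\le1$ and $\|\nabla f(t,\cdot,u,v)\|_p\le\Lambda$.
- **(A.4)** If $q<\infty$, then $U\times V$ has at most $q$ elements.

Every such game satisfies (H.1) and (H.2) of [1]. A bound that is uniform over the class is one in which the Sobolev norm replaces the Lipschitz constant.

Let $\mathcal D$ be the set of laws $\nu=\nu_x\otimes\nu_z$ such that $\nu_x$ has a density bounded by $2$ and $\int(|x|^2+|z|^2)\,d\nu\le n$. Let $\nu^N$ be the empirical measure of $N$ independent samples from $\nu$. Then $J(\nu^N;u,v)$ is the empirical objective of [1, Example 2.2]. Define
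$$
\mathcal E(N)=\sup_{\mathcal G(p,\Lambda,q)}\ \sup_{\nu\in\mathcal D}\mathbb E|L(\nu^N)-L(\nu)|,
\qquad
\mathcal R(N)=\sup_{\mathcal G(p,\Lambda,q)}\ \inf_{\hat L}\ \sup_{\nu\in\mathcal D}\mathbb E|\hat L-L(\nu)|.
$$
Here $\hat L$ is any measurable function of the samples, and it may depend on the game. Clearly $\mathcal R(N)\le\mathcal E(N)\le4$.

We also use a smoothed empirical measure. Partition $\mathbb R^{2n}$ into a grid of cubes of side $\delta=N^{-1/(8n)}$. Let $\hat\nu^N$ be obtained from $\nu^N$ by spreading the mass of each cube uniformly over that cube.

**Definition 2.1.** A *switching game* is a game in which $U=\{0,1\}$, $V$ is a point, $l=0$, $m$ does not depend on $z$, and $f$ is divergence-free and vanishes for $x\notin Q$.

In a switching game, $L=M=\inf_uJ$. We then take $z=0$ and omit it from the notation. Let $\nu_*$ be the uniform law on $Q$. Every control preserves $\nu_*$, so
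$$
J(\nu_*;u)=L(\nu_*)=\int_Qm(x)\,dx\qquad\text{for all }u. \tag{2.1}
$$

## 3. Upper Bounds

The following estimates are uniform over the controls, so they apply to both values. They are proved in Appendix A.

**Theorem 3.1.** *Consider a game in $\mathcal G(p,\Lambda,q)$ and a law $\nu\in\mathcal D$.*

1. *If $1<p<\infty$, then $\mathbb E\,d(\hat\nu^N,\nu)\le C\varepsilon_p(N)$.*
2. *If $n<p<\infty$, then $\mathbb E\,d(\nu^N,\nu)\le C\varepsilon_p(N)$.*
3. *If $p=\infty$ and $q<\infty$, then $\mathbb E\,d(\nu^N,\nu)\le Ce^\Lambda\sqrt{(\log q)/N}$, with an absolute constant $C$.*

## 4. Lower Bounds and Optimal Rates

Parts 1 and 2 of Theorem 3.1 allow arbitrary compact control sets. In view of part 3, one might expect much better rates for finite control sets. The next theorem, proved in Appendix C, rules this out.

**Theorem 4.1.** *Let $1\le p\le\infty$. For each $N$, there is a switching game in $\mathcal G(p,\Lambda,2)$, with smooth $f$ and with $m(x)=x_1$ on $Q$, such that every estimator satisfies*
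$$
\sup_{\nu\in\mathcal D}\mathbb E|\hat L-L(\nu)|\ge
\begin{cases}
c\,\varepsilon_p(N),&p<\infty,\\[2pt]
c\min\{1,e^{c\Lambda}N^{-1/2}\},&p=\infty.
\end{cases}
$$

The densities used in that proof oscillate rapidly. For the empirical game, the uniform law is enough. The two parts of the next theorem are proved in Appendices C and D.

**Theorem 4.2.**

1. *Let $1\le p<\infty$. The game in Theorem 4.1 can be chosen so that, in addition,*
$$
L(\nu_*)-\mathbb E L(\nu_*^{N'})\ge c\,\varepsilon_p(N)\qquad\text{for all }1\le N'\le N.
$$
2. *Let $1\le p\le n$. For each $N$, there is a switching game in $\mathcal G(p,1,2)$ with smooth $f$ such that $L(\nu_*)-\mathbb E L(\nu_*^N)\ge c$.*

Combining Theorems 3.1, 4.1 and 4.2 gives the optimal rates.

**Corollary 4.1.** *Let $2\le q\le\infty$.*

1. *If $1<p<\infty$, then $\mathcal R(N)\asymp\varepsilon_p(N)$.*
2. *If $n<p<\infty$, then $\mathcal E(N)\asymp\varepsilon_p(N)$. If $1\le p\le n$, then $\mathcal E(N)\asymp1$.*
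3. *If $p=\infty$ and $q<\infty$, then*
$$
c\min\{1,e^{c\Lambda}N^{-1/2}\}\le\mathcal R(N)\le\mathcal E(N)\le Ce^\Lambda\sqrt{(\log q)/N}.
$$

*The same statements hold with $M$ in place of $L$.*

**Remark 4.1.** For $1<p<\infty$ and small $\epsilon$, the number of samples needed for worst-case accuracy $\epsilon$ is therefore $\exp(\Theta(\Lambda\epsilon^{-1/p}))$. This order is the same for two control values as for arbitrary compact control sets.

**Remark 4.2.** If the density of $\nu_x$ has total variation at most $B_0$, then $\mathbb E\,d(\hat\nu^N,\nu)\le C(1+B_0)N^{-1/(8n)}$, even without (A.3); see Appendix A. Thus, in the games of Theorem 4.2, smoothing the samples restores a polynomial rate.

## 5. Two Examples

The games of Section 4 depend on $N$. We now give two games that do not. Their dynamics are continuous and Sobolev, but not Lipschitz.

The objective at $\nu_*$ is defined through the DiPerna–Lions flow. By [8], a bounded, compactly supported, divergence-free field in $L^1(0,1;W^{1,1})$ has a flow of integral curves preserving Lebesgue measure, unique up to null sets. Hence (2.1) remains valid.

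**Theorem 5.1.** *There is a switching game with $f(t,x,u)=u\,b(t,x)$ and a $1$-Lipschitz cost $m:\mathbb R^n\to[0,1]$ that has the following properties.*

1. *The field $b$ is continuous, smooth for $t>0$, and belongs to $C([0,1];W^{1,n})$. Moreover, $|b|\le1$ and $\|\nabla b(t,\cdot)\|_n\le1$.*
2. *Under $\nu_*$, every control has the same cost $\kappa>0$.*
3. *Almost surely, for every $N$, some control that vanishes near $t=0$ gives cost zero to each of the first $N$ samples.*

*Consequently, $L(\nu_*)=\kappa$, whereas almost surely $L(\nu_*^N)=0$ for all $N$.*

The controls in part 3 generate smooth fields, so their trajectories are unique. Since $m\ge0$, the conclusion does not depend on how sample trajectories are selected for the other controls. The proof is in Appendix D.

**Remark 5.1.** Almost surely, $\nu_*^N\to\nu_*$ in the $2$-Wasserstein metric. The continuity statement of [1, Lemma 3.2] therefore fails for continuous, divergence-free $W^{1,n}$ dynamics, even at a law with bounded density.

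For $p>n$, a fixed game attains the logarithmic rate up to a power of $\log\log N$. The proof is in Appendix C.

**Theorem 5.2.** *Let $n<p<\infty$. There is a switching game with continuous $f$, with $|f|\le1$ and $\|\nabla f(t,\cdot,u)\|_p\le1$, and with $m(x)=x_1$ on $Q$, such that all trajectories are unique and, for all large $N$,*
$$
L(\nu_*)-\mathbb E L(\nu_*^N)\ge c\,(\log N)^{-p}(\log\log N)^{-2p(n+1)}.
$$

## 6. Concluding Remarks

Within the Sobolev scale, the empirical interpretation of the game in [1] holds uniformly exactly when $p>n$. For finite $p$, no estimator has a polynomial worst-case rate over bounded densities.

Several cases remain open here. For $p=1$ we have the lower bound $\mathcal R(N)\ge c\,\varepsilon_1(N)$ but no matching upper bound, because the maximal inequality fails in $L^1$. For $p=\infty$ we have not found the exact constant in the exponent. Our lower bounds use time-dependent dynamics, and we do not treat the time-independent case. Our upper bounds do not cover law-dependent coefficients.

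## Appendix A. Proof of Theorem 3.1

### Parts 1 and 2

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For a Lipschitz map $g$ and all $x,x'$, the following standard inequality holds (see [9]):
$$
|g(x)-g(x')|\le C\big(\mathcal M|\nabla g|(x)+\mathcal M|\nabla g|(x')\big)|x-x'|. \tag{A.1}
$$
If $p>n$, put $p_0=(n+p)/2$. As in [10], Morrey's inequality on the ball $B(x,2|x-x'|)$ gives
$$
|g(x)-g(x')|\le C\big(\mathcal M(|\nabla g|^{p_0})(x)\big)^{1/p_0}|x-x'|. \tag{A.2}
$$
By the maximal theorem, the weights in these two inequalities have $L^p$ norm at most $C\|\nabla g\|_p$.

Fix the controls and write $G=G^{u,v}$. Let $h_t$ be the weight for $g=f(t,\cdot,u(t),v(t))$, including the constant. We take it from inequality (A.1) in part 1 and from inequality (A.2) in part 2. Put
$$
H(x)=\int_0^1h_t(X_t(x))\,dt.
$$
The divergence bound gives $\int\varphi(X_t(x))\,dx\le e\int\varphi\,dx$ for $\varphi\ge0$. Hence $\|H\|_p\le C\Lambda$. For $y=(x,z)$ and $y'=(x',z')$, Gronwall's lemma yields
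$$
|G(y)-G(y')|\le3e^{H(x)+H(x')}|y-y'|, \tag{A.3}
$$
and in part 2 the term $H(x')$ is absent. By Chebyshev's inequality, the set $B=\{H>\frac14\log(1/\delta)\}$ satisfies
$$
|B|\le C(\Lambda/\log N)^p.
$$

Let $P$ range over the grid cubes of side $\delta$, and put $Z=\sum_P|\nu^N(P)-\nu(P)|$. At most $C\delta^{-4n}=CN^{1/2}$ cubes meet the ball of radius $1/\delta$ about the origin. By the Cauchy–Schwarz inequality, they contribute at most $CN^{-1/4}$ to $\mathbb EZ$. By the moment bound, the other cubes contribute at most $2n\delta^2$. Thus $\mathbb EZ\le C\delta$.

For part 1, let $\bar\nu$ be obtained by spreading $\nu(P)$ uniformly over each $P$. Since $|G|\le2$, we have $d(\hat\nu^N,\bar\nu)\le2Z$. Couple $y\sim\nu$ with a point $y'$ uniform in the cube containing $y$, so that $y'\sim\bar\nu$. Both $x$ and $x'$ have densities at most $2$. By (A.3), $|G(y)-G(y')|\le C\sqrt\delta$ unless $x$ or $x'$ lies in $B$. Therefore
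$$
|J(\hat\nu^N;u,v)-J(\nu;u,v)|\le2Z+C\sqrt\delta+C(\Lambda/\log N)^p. \tag{A.4}
$$

For part 2, let $a_P$ be the average of $G$ over the samples in $P$. If $P$ contains no sample, let $a_P$ be the value of $G$ at its center. Then
$$
J(\nu^N;u,v)-J(\nu;u,v)=\sum_P\big(\nu^N(P)-\nu(P)\big)a_P+\sum_P\int_P\big(a_P-G(y)\big)\,d\nu(y).
$$
By the one-sided form of (A.3), the last integrand has absolute value at most $C\sqrt\delta$ whenever $x\notin B$, wherever the samples lie. So (A.4) also holds with $\nu^N$ in place of $\hat\nu^N$.

The right side of (A.4) does not depend on the controls. Since $\sqrt\delta\le C(\log N)^{-p}$ and $d\le4$, parts 1 and 2 follow.

For Remark 4.2, note that $\bar\nu=\bar\nu_x\otimes\bar\nu_z$. By the Poincaré inequality, the densities of $\bar\nu_x$ and $\nu_x$ differ by at most $CB_0\delta$ in $L^1$. Since $G$ is bounded and $1$-Lipschitz in $z$, we get $d(\bar\nu,\nu)\le C(1+B_0)\delta$. Adding $2\mathbb EZ$ proves the remark.

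### Part 3

We apply Gronwall's lemma to a Gaussian width; a related argument for residual networks appears in [21]. For a bounded subset $A$ of a Euclidean space, let $\mathsf w(A)=\mathbb E\sup_{a\in A}\langle\gamma,a\rangle$, where $\gamma$ is a standard Gaussian vector. We use two standard facts [22].

- If $F$ is $K$-Lipschitz between Euclidean spaces, then $\mathsf w(F(A))\le K\mathsf w(A)$. This follows from the Sudakov–Fernique inequality.
- If $A_1,\dots,A_q$ lie in the centered ball of radius $R$, then $\mathsf w(\bigcup_iA_i)\le\max_i\mathsf w(A_i)+R\sqrt{2\log q}$. This follows from Gaussian concentration.

Fix the samples $(x^i,z^i)$. Let $A_t\subset\mathbb R^{nN}$ be the set of vectors $(X_t^{u,v}(x^i))_{i\le N}$ as the controls vary, and put $\tau=\sqrt{2N\log q}$. The velocity of such a vector lies in a union of at most $q$ images of $A_t$ under $\Lambda$-Lipschitz maps. Each image lies in the ball of radius $\sqrt N$. Hence
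$$
\mathsf w(A_t)\le\int_0^t\big(\Lambda\mathsf w(A_s)+\tau\big)\,ds,
$$
and so $\mathsf w(A_t)\le\tau e^\Lambda$.

In the same way, the set of cost vectors $(G^{u,v}(x^i,z^i))_{i\le N}$ has width at most
$$
\int_0^1\big(\mathsf w(A_s)+\tau\big)\,ds+\mathsf w(A_1)\le3\tau e^\Lambda.
$$
Write $Y_{u,v}=J(\nu^N;u,v)-J(\nu;u,v)$. Symmetrization bounds each of $\mathbb E\sup Y$ and $\mathbb E\sup(-Y)$ by $3\sqrt{2\pi}\,\tau e^\Lambda/N$. For any fixed pair $(u_0,v_0)$,
$$
\sup|Y|\le\sup Y+\sup(-Y)+|Y_{u_0,v_0}|,
$$
and $\mathbb E|Y_{u_0,v_0}|\le2/\sqrt N$. This proves part 3. $\square$

## Appendix B. A Game with Independently Switched Cells

### Two elementary constructions

For $\chi\in C_c^\infty(\mathbb R^n)$ and $y\in\mathbb R^n$, define
$$
W_\chi[y](x)=\chi(x)y+\frac{\langle\nabla\chi(x),x\rangle y-\langle\nabla\chi(x),y\rangle x}{n-1}. \tag{B.1}
$$
Direct differentiation shows that this field is divergence-free. It is supported in $\operatorname{supp}\chi$ and equals $y$ in the interior of $\{\chi=1\}$.

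For a nonzero divergence-free field $w\in C_c^\infty(Q;\mathbb R^n)$, put
$$
[w]=\|w\|_\infty+\Lambda^{-1}\|\nabla w\|_p.
$$
Consider a finite list of such fields with $\sum_j[w_j]\le\frac12$. Choose consecutive disjoint open intervals $I_j\subset[0,1]$ of lengths $2[w_j]$. Choose $\zeta_j\in C_c^\infty(I_j)$ with $\int\zeta_j=1$ and $0\le\zeta_j\le1/[w_j]$. Designate some of the fields as controlled, and set
$$
f(t,x,u)=u\sum_{j\text{ controlled}}\zeta_j(t)w_j(x)+\sum_{j\text{ uncontrolled}}\zeta_j(t)w_j(x). \tag{B.2}
$$
Then $f$ is smooth and divergence-free, with $|f|\le1$ and $\|\nabla f\|_p\le\Lambda$. Its flow applies the time-one maps of the $w_j$ in order, and the player may omit any of the controlled ones.

### Amplifying a small displacement

**Lemma B.1.** *There is $r_0=r_0(n)\in(0,\frac18]$ with the following property. Let $0<r,s\le r_0$, let $j_*\ge2$ be even, and put $a=2^{-j_*}s$. Let $E$ be a measurable set with $E\cup(E+ae_1)\subset rQ$. Then there are divergence-free fields $w_1,\dots,w_{j_*}\in C_c^\infty(Q;\mathbb R^n)$ such that*
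$$
\sum_j\|w_j\|_\infty\le Cs,\qquad
\sum_j\|\nabla w_j\|_p\le
\begin{cases}
C(j_*r^{n/p}+s^{n/p}),&p<\infty,\\
Cj_*,&p=\infty,
\end{cases}
$$
*and the first coordinate $\Psi_1$ of the composition $\Psi$ of their time-one maps satisfies*
$$
\int_E|\Psi_1(x+ae_1)-\Psi_1(x)|\,dx\ge s|E|. \tag{B.3}
$$

*Proof.* Let $h(y)=\xi\sin(\omega y+\phi)$, where $\xi,\omega,\phi$ are independent and uniform on $[-1,1]$, $[1,2]$ and $[0,2\pi]$, respectively. We claim that there is an absolute constant $C_0\ge1$ such that, for all real $\beta,y$ and all $D\ne0$,
$$
\mathbb E|\beta+h(y+D)-h(y)|^{-1/2}\le C_0(1+|D|^{-1/2}). \tag{B.4}
$$
Indeed, $h(y+D)-h(y)=\xi\vartheta$, where
$$
\vartheta=2\sin(\omega D/2)\cos(\omega y+\omega D/2+\phi).
$$
The average of $|\beta+\xi\vartheta|^{-1/2}$ over $\xi$ is at most $2|\vartheta|^{-1/2}$. Averaging over $\phi$ leaves $C|\sin(\omega D/2)|^{-1/2}$. For $|D|\le1$, this is at most $C|D|^{-1/2}$. For $|D|>1$, its average over $\omega$ is bounded, because $|\sin|^{-1/2}$ is periodic and locally integrable. This proves (B.4).

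Set $A=8C_0^2$ and $s_j=2^ja$. Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$. With independent copies $h_j$ of $h$, apply successively the shears
$$
x\longmapsto x+As_{j-1}\,h_j\big(x_{i(j-1)}/s_{j-1}\big)\,e_{i(j)},\qquad j=1,\dots,j_*.
$$
Fix $x\in E$. Let $s_jD_j$ be the difference between the $i(j)$-th coordinates of the images of $x+ae_1$ and $x$ after $j$ shears. Then $D_0=1$ and
$$
D_j=\tfrac A2\big(\beta+h_j(y+D_{j-1})-h_j(y)\big),
$$
where $\beta$ and $y$ depend only on the earlier shears. By (B.4),
$$
\mathbb E|D_j|^{-1/2}\le\tfrac12\big(1+\mathbb E|D_{j-1}|^{-1/2}\big).
$$
By induction, $\mathbb E|D_j|^{-1/2}\le1$ for all $j$. Jensen's inequality then gives $\mathbb E|D_{j_*}|\ge1$. Since $s_{j_*}=s$ and $i(j_*)=1$, integration over $E$ shows that some realization of the shears satisfies (B.3). Fix it.

It remains to localize the shears. During the $j$-th shear, points that started in $rQ$ stay in the centered ball of radius $R_j=nr+As_j$. Take $r_0=1/(5(n+A))$, so that $R_j\le\frac15$. Let $\chi\in C_c^\infty(B(0,2))$ equal $1$ on $B(0,1)$, and let $\tilde h_j$ be the periodic primitive of $h_j$ with mean zero. Define
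$$
\psi_j(x)=As_{j-1}^2\,\chi(x/R_j)\,\tilde h_j\big(x_{i(j-1)}/s_{j-1}\big),
\qquad
w_j=(\partial_{i(j-1)}\psi_j)\,e_{i(j)}-(\partial_{i(j)}\psi_j)\,e_{i(j-1)}.
$$
The field $w_j$ is divergence-free, is supported in $B(0,2R_j)\subset Q$, and agrees on $B(0,R_j)$ with the field generating the $j$-th shear. Thus (B.3) is unchanged.

Since $R_j\ge s_{j-1}$, we have $|w_j|\le Cs_j$ and $|\nabla w_j|\le C$. For $p<\infty$, this gives $\|\nabla w_j\|_p\le C(r^{n/p}+s_j^{n/p})$. Summing over $j$ proves the stated bounds. $\square$

### The game

In the next proposition and in Appendix C, integrals are taken over $Q$ unless stated otherwise.

**Proposition B.1.** *Let $1\le p\le\infty$. There is $c_1=c_1(n,p)>0$ with the following property. Suppose that $0<r\le r_0$, that $k\ge1$ is an integer, and that*
$$
r^{n/p}\log(k/r)\le c_1\Lambda. \tag{B.5}
$$
*Partition $rQ$ into $k^n$ cubes $S_i$ of side $r/k$. Then there are a switching game in $\mathcal G(p,\Lambda,2)$, with smooth $f$ and $m(x)=x_1$ on $Q$, and functions $G,\Delta_i$ on $Q$, such that:*

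1. *For every index set $I$, some control has cost function $G+\sum_{i\in I}\Delta_i$ on $Q$.*
2. *Each $\Delta_i$ vanishes outside $S_i$, and $|\Delta_i|\le1$.*
3. *We have $\int G=\int\Delta_i=0$ and $\int G\Delta_i=-\frac12\int\Delta_i^2$.*
4. *Both $\sum_i\int|\Delta_i|$ and $\sum_i\int\Delta_i^2$ are at least $cr^n$.*

*Proof.* Let $s\le r_0$ be a constant to be fixed below. Let $j_*$ be the least even integer with $2^{j_*}\ge k^{n+1}/r$, and put $a=2^{-j_*}s$. Then
$$
j_*\le C\log(k/r),\qquad a\le sr/k^{n+1}.
$$

Using (B.1), fix a divergence-free field $g\in C_c^\infty(Q;\mathbb R^n)$ equal to $e_1$ on $[-\frac38,\frac38]^n$. Let $o_i$ be the center of $S_i$, and define
$$
g_i(x)=a\,g\big(k(x-o_i)/r\big).
$$
Its time-one map $T_i$ preserves volume and is the identity outside $S_i$. Since $ak/r\le\frac18$, it is the translation by $ae_1$ on the concentric cube $S_i'$ of half the side. Moreover,
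$$
\sum_i[g_i]\le Ck^na(1+k/r)\le Cs.
$$

Apply Lemma B.1 with $E=\bigcup_iS_i'$. List first the controlled fields $g_i$ and then the uncontrolled fields $w_j$, omitting any zero field. By (B.5), the sum of $[\,\cdot\,]$ over this list is at most $C(s+s^{n/p}+c_1)$ when $p<\infty$, and at most $C(s+c_1)$ when $p=\infty$. Fix $s$ and $c_1$ so that this sum is at most $\frac12$. Define $f$ by (B.2), and let $m$ be $x_1$ truncated to $[-1,1]$.

Put $G=\Psi_1$ and $\Delta_i=G\circ T_i-G$. Switching on exactly the fields $g_i$ with $i\in I$ gives part 1. Part 2 holds because $|G|\le\frac12$ on $Q$. Volume preservation gives $\int G=0$, $\int(G+\Delta_i)=\int G$ and $\int(G+\Delta_i)^2=\int G^2$, which is part 3.

Finally, (B.3) gives $\sum_i\int|\Delta_i|\ge s(r/2)^n$. The Cauchy–Schwarz inequality on $rQ$ then gives $\sum_i\int\Delta_i^2\ge s^24^{-n}r^n$. $\square$

## Appendix C. Proofs of Theorems 4.1, 4.2(1) and 5.2

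*Proof of Theorem 4.1.* Take a game from Proposition B.1, and put $d_i=\int\Delta_i^2\le k^{-n}$. For a vector of signs $\sigma$, define
$$
\rho_\sigma=1+\eta\sum_i\sigma_i\Delta_i,\qquad \eta=\min\{1,k^{n/4}N^{-1/2}\}.
$$
These are probability densities on $Q$ bounded by $2$, so they define laws in $\mathcal D$.

We have $L(\nu_*)=0$. Under $\rho_\sigma$, use the control associated with $I=\{i:\sigma_i=-1\}$. Parts 2–4 of the proposition give
$$
L(\rho_\sigma)\le\eta\Big(-\frac12\sum_i\sigma_id_i-\sum_{i\in I}d_i\Big)
=-\frac\eta2\sum_id_i=:-\theta,
\qquad \theta\ge c\eta r^n.
$$

Let $\bar\rho$ be the average of $\rho_\sigma^{\otimes N}$ over all $\sigma$. With $\sigma,\sigma'$ independent and uniform,
$$
\int_{Q^N}\bar\rho^{\,2}
=\mathbb E\Big(1+\eta^2\sum_i\sigma_i\sigma_i'd_i\Big)^N
\le\prod_i\cosh(N\eta^2d_i)
\le\exp\big(\tfrac12N^2\eta^4k^{-n}\big)\le e^{1/2}.
$$
The total variation distance between $\bar\rho$ and $\nu_*^{\otimes N}$ is therefore at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.

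For any estimator, it follows that either $\{\hat L<-\theta/2\}$ has probability at least $\frac14$ under $\nu_*^{\otimes N}$, or its complement has probability at least $\frac14$ under some $\rho_\sigma^{\otimes N}$. In both cases,
$$
\sup_{\nu\in\mathcal D}\mathbb E|\hat L-L(\nu)|\ge\theta/8\ge c\,r^n\min\{1,k^{n/4}N^{-1/2}\}. \tag{C.1}
$$

Suppose first that $p<\infty$. Take
$$
k=N,\qquad r=c_2\,\varepsilon_p(N)^{1/n}, \tag{C.2}
$$
where $0<c_2\le r_0$. Then $r^{n/p}\le c_2^{n/p}\Lambda/\log N$. Since $\Lambda\ge1$, we also have $\log(k/r)\le C(1+\log(1/c_2))\log N$. Thus (B.5) holds once $c_2=c_2(n,p)$ is small enough. Since $n\ge2$, the minimum in (C.1) equals $1$, and the claim follows.

Suppose now that $p=\infty$. If $r_0e^{c_1\Lambda}\ge1$, take $r=r_0$ and $k=\lfloor r_0e^{c_1\Lambda}\rfloor$. Then (B.5) holds, and (C.1) gives the claim.

Otherwise, $\Lambda$ is bounded by a constant. Take $f=0$, and compare the densities $1$ and $1-x_1/\sqrt N$ on $Q$. Their values differ by $1/(12\sqrt N)$, and the square of the second product density has integral $(1+1/(12N))^N\le e^{1/2}$. The same testing argument gives the bound $c/\sqrt N$. $\square$

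*Proof of Theorem 4.2(1).* Use the parameters (C.2), and draw $N'\le N$ samples from $\nu_*$. Switch on $g_i$ exactly when $S_i$ contains a single sample and $\Delta_i$ is negative at that sample.

Given that one particular sample lies in $S_i$, no other sample does so with probability
$$
(1-|S_i|)^{N'-1}\ge1-N^{1-n}\ge\tfrac12.
$$
Since $\int G=\int\Delta_i=0$, we obtain
$$
\mathbb E L(\nu_*^{N'})\le\frac12\sum_i\int\min\{\Delta_i,0\}
=-\frac14\sum_i\int|\Delta_i|\le-c\,\varepsilon_p(N).
$$
As $L(\nu_*)=0$, this is the claim. $\square$

*Proof of Theorem 5.2.* Let $f_j$ be the dynamics from Theorem 4.2(1) for $\Lambda=1$ and $N_j=2^{2^j}$. Put $\tau_j=1/(2j^2)$ and $\ell_j=\tau_j^p$. Both sequences have sum less than $1$. We can therefore choose disjoint intervals $I_j=(t_j,t_j+\tau_j)\subset[0,1]$ and disjoint cubes $Q_j=y_j+\ell_jQ\subset Q$. Define
$$
f(t,x,u)=\frac{\ell_j}{\tau_j}\,f_j\Big(\frac{t-t_j}{\tau_j},\frac{x-y_j}{\ell_j},u\Big)\qquad\text{for }t\in I_j,
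$$
and set $f=0$ at all other times.

On $I_j$ we have $|f|\le\tau_j^{p-1}$ and $\|\nabla f\|_p\le\tau_j^{n-1}$. Thus $f$ is continuous and satisfies the stated bounds. On each $Q_j$, it is smooth and vanishes outside a fixed compact subset, so no trajectory enters or leaves $Q_j$. Points outside all the cubes do not move. Hence all trajectories are unique.

Let $N_{j-1}<N\le N_j$, and set the control to zero outside $I_j$. The samples outside $Q_j$ are then moved by a fixed volume-preserving map of $Q\setminus Q_j$. Their expected cost is the mean of $x_1$ over that set.

Given that $N'\ge1$ samples fall in $Q_j$, they are independent and uniform there. By the preceding proof and scaling, the player can bring their expected average cost below the mean of $x_1$ over $Q_j$ by at least $c\ell_j2^{-jp}$. Since $\mathbb E[N'/N]=\ell_j^n$,
$$
L(\nu_*)-\mathbb E L(\nu_*^N)\ge c\,\ell_j^{n+1}2^{-jp}.
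$$
For large $N$ we have $2^j\le C\log N$ and $j\le C\log\log N$, which gives the result. $\square$

## Appendix D. Proofs of Theorems 5.1 and 4.2(2)

### Moving a small ball

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For radii $0<\varrho<R$ with $\lambda:=\log(R/\varrho)\ge1$, put
$$
\chi(x)=\chi_0\big(\lambda^{-1}\log(|x|/\varrho)\big).
$$
Then $|x||\nabla\chi|+|x|^2|\nabla^2\chi|\le C/\lambda$, and these derivatives vanish outside the annulus $\varrho\le|x|\le R$.

Write $W_{\varrho,R}[y]$ for the field (B.1) with this cutoff. It equals $y$ on $\bar B(0,\varrho)$ and vanishes outside $B(0,R)$. On the annulus, its gradient is at most $C|y|/(\lambda|x|)$. Integration gives
$$
\|W_{\varrho,R}[y]\|_\infty\le C|y|,\qquad
\|\nabla W_{\varrho,R}[y]\|_n\le C|y|\lambda^{-(n-1)/n}. \tag{D.1}
$$
For fixed $R$, the second bound tends to zero as $\varrho\to0$.

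### Construction of the field

We choose dyadic mesh sizes $h_k$ and radii $\varrho_k$ inductively. Let $\mathcal Q_k$ be the partition of $Q$ into cubes of side $h_k$, and let $Z_k$ be the set of their centers. Start with a small dyadic number $h_0=h_0(n)$, specified below, and put $\varrho_0=h_0/4$.

Stage $k\ge1$ occupies the time interval $[2^{-k},2^{1-k}]$, so the stages are run in decreasing order of $k$. Suppose that $h_{k-1}$ and $\varrho_{k-1}$ have been chosen.

*First half of stage $k$.* For each $S\in\mathcal Q_{k-1}$, let $S'$ be the closed concentric cube of side $(1-2^{-k})h_{k-1}$. Choose a cutoff $\chi_S$, compactly supported in the interior of $S$ and equal to $1$ near $S'$.

Assign a separate subinterval to each pair $(S,y)$ with $y\in\{\pm e_1,\dots,\pm e_n\}$. Choose a smooth function $\zeta_{S,y}\ge0$ with integral $1$, compactly supported in the interior of that subinterval. On the subinterval, set
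$$
b(t,x)=h_k\,\zeta_{S,y}(t)\,W_{\chi_S}[y](x).
$$
The cutoffs and time profiles do not depend on $h_k$. Choose a dyadic $h_k\le h_{k-1}/4$ so small that $|b|+|\nabla b|\le2^{-k}$ here, and that each $\chi_S$ equals $1$ on the $nh_k$-neighborhood of $S'$.

By switching on during suitable parts of the subintervals assigned to $S$, the player can translate a point of $S'$ by any vector in $[-h_k,h_k]^n$. In particular, the point can be placed on $Z_k$. Points outside $S$ are not moved by this operation.

*Second half of stage $k$.* For $o\in Z_k$, let $\pi(o)\in Z_{k-1}$ be the center of the cube of $\mathcal Q_{k-1}$ containing $o$. Put
$$
\gamma_o(t)=\pi(o)+\theta(t)\big(o-\pi(o)\big).
$$
Here $\theta$ decreases smoothly from $1$ to $\varrho_{k-1}/n$, is constant near both ends of the half-interval, and satisfies $|\dot\theta|\le2^{k+2}$.

The points $\gamma_o(t)$ stay distinct and remain in $Q$. By compactness, there is $R_k>0$ such that, at each time, the balls $\bar B(\gamma_o(t),R_k)$ are disjoint and contained in $Q$. Set
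$$
b(t,x)=\sum_{o\in Z_k}W_{\varrho_k,R_k}[\dot\gamma_o(t)]\big(x-\gamma_o(t)\big),
$$
where $\varrho_k\le\min\{R_k/e,\varrho_{k-1}/2\}$.

By (D.1), $|b|\le C2^kh_{k-1}\le C2^{-k}h_0$, with $C$ depending only on $n$. We fix $h_0$ so that this is at most $2^{-k}$. Again by (D.1), we can take $\varrho_k$ so small that $\|\nabla b(t,\cdot)\|_n\le2^{-k}$.

When the control is on, this field translates $\bar B(o,\varrho_k)$ rigidly along $\gamma_o$. The final center is within $\varrho_{k-1}/2$ of $\pi(o)$. Hence the second half of stage $k$ maps
$$
\bar B(o,\varrho_k)\quad\text{into}\quad\bar B(\pi(o),\varrho_{k-1}). \tag{D.2}
$$

This completes the induction. Put $b(0,\cdot)=0$ and
$$
m(x)=\min\big\{1,\max\{0,\operatorname{dist}(x,Z_0)-\varrho_0\}\big\}.
$$

### Conclusion

*Proof of Theorem 5.1.* The field $b$ is divergence-free, vanishes outside $Q$, and is smooth for $t>0$. During stage $k$, both $|b|$ and $\|\nabla b\|_n$ are at most $2^{-k}$. This proves part 1. Part 2 is (2.1), with $\kappa=\int_Qm>0$ depending only on $n$.

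For part 3, let $\Omega_{N,k}$ be the event that the first $N$ samples lie in $N$ different cubes $S'$, with $S\in\mathcal Q_{k-1}$. Its complement has probability at most
$$
Nn2^{-k}+N^2h_{k-1}^n,
$$
which tends to zero as $k\to\infty$. Hence, almost surely, for every $N$ the event $\Omega_{N,k}$ occurs for some $k$.

On this event, keep the control off before stage $k$. During the first half of stage $k$, place every sample on $Z_k$. From then on, keep the control on during the second half of each stage and off during the first half. By (D.2), applied to the stages $k,k-1,\dots,1$, every sample ends within distance $\varrho_0$ of $Z_0$. Its cost is therefore zero. $\square$

*Proof of Theorem 4.2(2).* Given $N$, choose $k$ so that $\Omega_{N,k}$ has probability at least $1-\kappa/2$. Replace $b$ by zero on $[0,2^{-k}]$. The resulting dynamics is smooth and supported in $Q$. Since $|Q|=1$ and $p\le n$, we have $\|\nabla f\|_p\le\|\nabla f\|_n\le1$. Thus the game belongs to $\mathcal G(p,1,2)$.

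Its value at $\nu_*$ is still $\kappa$. Its empirical value is zero on $\Omega_{N,k}$ and at most $1$ elsewhere. Therefore $L(\nu_*)-\mathbb E L(\nu_*^N)\ge\kappa/2$. $\square$
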